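\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\X{\mathcal{X}}
\def\V{\mathcal{V}}
\def\1{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Anticipative solutions of smooth autoregressions contracting in mean:\\ the critical moment is the number of equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Debaly and Truquet (2021) showed that a $k$-variate autoregression with $q$ lags and covariates which contracts, equation by equation, in conditional $p$th mean has exactly one stationary solution among non-anticipative processes with a moment of order $p$. We ask whether it can have others. We consider maps on a convex state space, with a uniformly continuous derivative and a logarithmic moment for the Lipschitz constant. If $p\geq k$, there is no other stationary solution, whatever the number of lags, and the iterations contract every bounded set exponentially fast. A chaining argument would need $p\geq kq$. If moreover the state space is compact, Elton's Lyapunov exponent is negative and, in smooth parametric families, the solution is locally a pathwise $C^1$ function of the parameter. For every $p<k$, all these conclusions fail for a $C^\infty$ model with one lag and bounded i.i.d.\ noise. For maps that contract in mean only after several steps, we give a uniqueness condition which is sharp up to the equality case. The main tool is a moment inequality for the volumes spanned by random matrices with few random rows.
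\end{abstract}

\section{Introduction}
Two kinds of contraction are commonly used to construct a stationary solution of
\begin{equation}\label{recur}
X_t=F\left(X_{t-1},\ldots,X_{t-q},\zeta_t\right),\quad t\in\Z.
\end{equation}
Here $X_t$ takes values in $\R^k$ and $\zeta_t$ typically gathers a covariate $Z_{t-1}$ and a noise $\varepsilon_t$. Stacking the lags turns (\ref{recur}) into an iteration of random maps $f_t$ on a closed subset of $\R^{kq}$. Write $f_s^t=f_t\circ\cdots\circ f_s$ and let $c(g)$ be the Lipschitz constant of a map $g$. The first kind of contraction is pathwise. It leads to the following result of \citet{Elton}; see also \citet{BP} and \citet{DF}.

\begin{theo}[Elton]\label{elton}
Let $(\zeta_t)_{t\in\Z}$ be stationary and ergodic, with $\E\log^+c(f_0)<\infty$. Then
$$\lim_{n\to\infty}\frac1n\log c(f_1^n)=\chi:=\inf_{n\geq1}\frac1n\E\log c(f_1^n)\quad\mbox{a.s.}$$
If $\chi<0$ and $\E\log^+|f_0(x_0)|<\infty$ for some $x_0$, the backward iterations $f_{t-n}^t(x)$ converge a.s.\ and their limit is the only stationary solution.
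\end{theo}

The second kind averages over the noise before taking the supremum over pairs of points. It was used by \citet{WS} for independent maps. \citet{DT} extended it to dependent maps by conditioning on the past, which allows for predetermined covariates, and they obtained an explicit criterion for (\ref{recur}) in terms of conditional $p$th moments. Their conclusion differs from Elton's in one respect: the solution is unique among \emph{non-anticipative} processes with a $p$th moment. This raises three questions.

\paragraph{1.} Can a model that contracts in mean have another stationary solution?

\paragraph{2.} Is $\chi$ negative anyway, at least on a compact state space? With several lags, explicit conditions for $\chi<0$ are hard to find, and this was one motivation for the criterion of \citet{DT}.

\paragraph{3.} For a fixed path of $\zeta$, is the solution a smooth function of the parameters of the model?

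\medskip
We show that, for smooth maps, the three questions have the same threshold $p=k$. This is the number of equations, and not the dimension $kq$ of the space on which the maps act. Our main result, Theorem \ref{main}, assumes the criterion of \citet{DT} with $p\geq k$, a convex state space, a uniformly continuous derivative and $\E\log^+c(f_0)<\infty$. It gives uniqueness among all solutions that are bounded in probability. On a compact state space it also gives $\chi<0$, and local smoothness in the parameters follows (Proposition \ref{param}). For a univariate series, contraction in $\mathbb{L}^1$ is therefore enough for any number of lags. For each $p<k$, a single example defeats all three conclusions.

Several related facts are known in the theory of random dynamical systems. The attraction of points and the attraction of compact sets are different properties \citep{Crauel01}, and invariant measures that depend on the future are tied to positive exponents \citep{Crauel93}. So the existence of anticipative solutions is not in itself new. The collapse of compact sets to a point has been deduced from monotonicity \citep{CS}, from local stability and controllability conditions \citep{FGS}, and from two-point moment bounds by chaining \citep{Sch}. The last method is the closest to our problem, but it uses moments of order at least the dimension of the state space. More recently, \citet{BM} related contraction on average to the exponents of the stationary laws of the Markov chain, that is, of non-anticipative solutions. \citet{DoT} gave uniformly ergodic autoregressions in which two paths with the same noise do not merge. In our counterexamples, paths from any two fixed initial points do merge. To our knowledge, the moment threshold and its independence of the number of lags have not been considered.

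Section \ref{general} contains the general results and the counterexamples. Parametric families are studied in Section \ref{secparam}, and two classes of models in Section \ref{examples}. Section \ref{conc} lists what remains open. All proofs are collected in Section \ref{proofs}.

\section{General results}\label{general}
Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|$ the associated operator norm. Let $\X\subset\R^d$ be closed and convex, with nonempty interior. We consider maps $f_t=f(\cdot,\zeta_t)$ from $\X$ to $\X$, where $f$ is measurable and $(\zeta_t)_{t\in\Z}$ takes values in a Polish space and is adapted to a filtration $(\F_t)_{t\in\Z}$. The exponent $p$ is any positive number. It corresponds to the product $op$ in \citet{DT}. As there, conditional inequalities refer to regular conditional distributions, and hold a.s.\ for all values of the space variables at once.

A \emph{solution} is a process $(Y_t)_{t\in\Z}$, possibly defined on an extension of the probability space, such that $Y_t=f_t(Y_{t-1})$ a.s.\ for all $t$. It need not be adapted or have any moment. Every stationary solution is bounded in probability.

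\subsection{Maps that contract in mean after several steps}
We use the following assumptions.

\paragraph{A1} The process $(\zeta_t)_{t\in\Z}$ is stationary and ergodic, and $\E|f_0(x_0)|^p<\infty$ for some $x_0\in\X$.

\paragraph{A2} There exist $C>0$ and $\lambda<0$ such that, for $t\in\Z$, $n\geq1$ and $x,y\in\X$,
$$\E\left[\left|f_{t+1}^{t+n}(x)-f_{t+1}^{t+n}(y)\right|^p\,\big|\,\F_t\right]\leq Ce^{p\lambda n}|x-y|^p.$$

\paragraph{A3} $\E\log^+c(f_0)<\infty$.

\paragraph{A4} For every $z$, the map $f(\cdot,z)$ has a uniformly continuous derivative on $\X$.

\medskip
On the boundary of $\X$, the derivative $Df_t$ is defined by continuity. Assumption {\bf A2} is an equivalent form of the assumption of the same name in \citet{DT}. Their Theorem 2 (applied with the metric $|x-y|^p$ when $p<1$) states that, under {\bf A1-A2}, the limit $X_t=\lim_nf_{t-n}^t(x)$ exists a.s., does not depend on $x$, and is stationary, ergodic and adapted, with a $p$th moment. When the maps are continuous, $X$ is clearly a solution. For a bounded set $K\subset\X$, we put under {\bf A4}
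$$\chi_K=\limsup_{n\to\infty}\frac1n\log\sup_{x\in K}\|Df_1^n(x)\|.$$
If $\X$ is compact, then $\chi_{\X}=\chi$ a.s.\ by convexity.

\begin{theo}\label{first}
Assume {\bf A1-A3} and
\begin{equation}\label{region}
(d-p)^+\chi^++p\lambda<0.
\end{equation}
\begin{enumerate}
\item For every bounded $K\subset\X$, $\diam f_1^n(K)\to0$ a.s. The process $X$ is the only solution bounded in probability.
\item If {\bf A4} also holds, then $\chi_K\leq\lambda$ a.s.\ for every bounded $K\subset\X$.
\end{enumerate}
\end{theo}

\paragraph{Notes}
\begin{enumerate}
\item Condition (\ref{region}) is automatic for $p\geq d$. The first point is proved by a truncated chaining, and we claim no novelty for it when $p>d$.
\item The second point shows that the exponent has a gap. If $\X$ is compact, $p<d$ and {\bf A1-A4} hold, then either $\chi\leq\lambda$ or $\chi\geq p|\lambda|/(d-p)$.
\end{enumerate}

\subsection{Higher-order autoregressions}
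We now turn to (\ref{recur}), with $F(\cdot,z):E^q\to E$ and $E\subset\R^k$ closed and convex with nonempty interior. We take $\X=E^q$, $d=kq$ and
$$f_t(y_1,\ldots,y_q)=\left(F(y_1,\ldots,y_q,\zeta_t),y_1,\ldots,y_{q-1}\right).$$
For a vector $v$, let $|v|^p_{vec}$ be the vector with entries $|v_i|^p$. The symbol $\preceq$ denotes the coordinatewise order.

\begin{description}
\item[B1] The process $(\zeta_t)_{t\in\Z}$ is stationary and ergodic.
\item[B2] $\E|F(y,\zeta_0)|^p<\infty$ for all $y\in E^q$.
\item[B3] There are nonnegative $k\times k$ matrices $A_1,\ldots,A_q$, with spectral radius $\rho(A_1+\cdots+A_q)<1$, such that for $t\in\Z$ and $y,\bar y\in E^q$,
$$\E\left[\left|F(y,\zeta_t)-F(\bar y,\zeta_t)\right|^p_{vec}\,\big|\,\F_{t-1}\right]\preceq\sum_{i=1}^qA_i|y_i-\bar y_i|^p_{vec}.$$
\item[B4] The maps $f_t$ satisfy {\bf A3-A4}.
\item[B5] For some $r\in\{1,\ldots,k\}$, the gradients $\nabla_yF_a(y,\zeta_t)$ of the coordinates $a=r+1,\ldots,k$ are $\F_{t-1}$-measurable for all $t$ and $y$.
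\end{description}

Assumptions {\bf B1-B3} are those of Theorem 4 in \citet{DT}. Assumption {\bf B5} is no restriction, because it always holds with $r=k$. Let $B$ be the block companion matrix with first block row $(A_1,\ldots,A_q)$. It is shown in the proof of that theorem that $\rho(B)<1$.

\begin{theo}\label{main}
Assume {\bf B1-B5} with $p\geq r$. In particular, it suffices to assume {\bf B1-B4} with $p\geq k$. Then the following holds for every number of lags $q$.
\begin{enumerate}
\item For every bounded $K\subset E^q$, we have $\chi_K\leq p^{-1}\log\rho(B)<0$ a.s.
\item The non-anticipative stationary solution of (\ref{recur}) is its only solution bounded in probability.
\item If $E$ is compact, then $\chi\leq p^{-1}\log\rho(B)<0$.
\end{enumerate}
\end{theo}

\paragraph{Notes}
\begin{enumerate}
\item The rate cannot be improved, as $X_t=aX_{t-1}+\varepsilon_t$ shows. Thus the worst initial value in $K$, even if it is chosen after seeing all the noise, is forgotten at the rate that {\bf B3} guarantees for a fixed one.
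\item An equation of the form $F_a=g_a(y,Z_{t-1})+\varepsilon_{t,a}$, with $Z_{t-1}$ measurable with respect to $\F_{t-1}$, need not be counted in $r$.
\item The proof has two parts. Lemma \ref{count} shows that uniform contraction follows once the Jacobians shrink volumes of every dimension $j\leq kq$ in expectation. A $j$-dimensional volume has degree $j$ in the Jacobian, which suggests that $kq$ moments are needed. But only $r$ rows are random at each step, and Lemma \ref{volume} shows that $r$ moments suffice, with no loss in the contraction constant.
\end{enumerate}

\subsection{Optimality of the assumptions}
\begin{theo}\label{sharp}
In each of the following cases, there is a model with $C^\infty$ maps which has a bounded, stationary and ergodic solution different from $X$.
\begin{enumerate}
\item Let $0<p<k$. The model satisfies {\bf B1-B4} with $q=1$, $E$ compact, $\zeta_t$ i.i.d.\ and bounded, and $\rho(A_1)$ as small as desired. Its exponent $\chi$ is positive.
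\item Let $0<p<d$ and $\bar\lambda<0<\bar\chi$ with $(d-p)\bar\chi+p\bar\lambda>0$. The model satisfies {\bf A1-A4} on $\R^d$ with $\lambda=\bar\lambda$ and $\chi\leq\bar\chi$.
\item Let $0<p<q$. The model is a univariate autoregression with $q$ lags whose stacked maps satisfy {\bf A1-A4}.
\end{enumerate}
\end{theo}

\paragraph{Note.} By the first point, $p\geq k$ cannot be weakened in Theorem \ref{main}. By the second, (\ref{region}) is sharp except possibly for equality. The third shows that the equation-by-equation form of {\bf B3} is essential. \citet{DT} use {\bf B3} as a way to check {\bf A2}, but for a univariate series the critical moment is $1$ under {\bf B3} and $q$ under {\bf A2}.

\section{Dependence on a parameter}\label{secparam}
Simulation-based estimators keep the noise fixed while the parameter varies, and their theory uses the regularity of $\theta\mapsto X_t(\theta)$; see \citet{DS}. Let $E$ be compact, let $\Theta\subset\R^e$ be open, and consider (\ref{recur}) with maps $F_\theta(\cdot,z):E^q\to E$.

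\paragraph{C1} For every $z$, the map $(y,\theta)\mapsto F_\theta(y,z)$ is $C^1$, and $\E\log^+\sup_{y,\theta}\|D_{(y,\theta)}F_\theta(y,\zeta_0)\|<\infty$.

\begin{prop}\label{param}
\begin{enumerate}
\item Let $E$ be compact, assume {\bf C1}, and suppose that $F_{\theta_0}$ satisfies the assumptions of Theorem \ref{main}. For every $\theta$ in a deterministic neighborhood of $\theta_0$, there is a unique stationary solution $X(\theta)$, and $\theta\mapsto X_t(\theta)$ has a $C^1$ version on this neighborhood.
\item Let $0<p<k$. There is a family $(F_\theta)_{\theta\in\R^k}$ on a compact set $E$, satisfying {\bf C1} and {\bf B1-B4} with $q=1$ and the same matrix $A_1$ for all $\theta$, whose non-anticipative solution $\theta\mapsto X_0(\theta)$ has no continuous version on any neighborhood of $0$.
\end{enumerate}
\end{prop}

\paragraph{Note.} The first point requires contraction at $\theta_0$ only, and no relation between $p$ and the number $e$ of parameters.

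\section{Examples}\label{examples}
\subsection{CHARN models}
Let $((Z_t,\varepsilon_t))_{t\in\Z}$ be stationary and ergodic, with natural filtration $(\F_t)$, $\E[\varepsilon_t|\F_{t-1}]=0$ and $\E[\varepsilon_t^2|\F_{t-1}]=1$. Consider the real-valued model
$$X_t=m(X_{t-1},\ldots,X_{t-q},Z_{t-1})+\varepsilon_t\,\sigma(X_{t-1},\ldots,X_{t-q},Z_{t-1}).$$
Suppose that $m(0,Z_0)$ and $\sigma(0,Z_0)$ are square integrable, that $m(\cdot,z)$ and $\sigma(\cdot,z)$ have uniformly continuous gradients, and that
$$\left(m(y,z)-m(\bar y,z)\right)^2+\left(\sigma(y,z)-\sigma(\bar y,z)\right)^2\leq\sum_{i=1}^qA_i(y_i-\bar y_i)^2,\qquad\sum_{i=1}^qA_i<1.$$
Then $c(f_t)\leq2+|\varepsilon_t|$, and {\bf B1-B5} hold with $p=2$ and $r=1$. Theorem \ref{main} applies for all $q$. Without a bound on $\chi$, Theorem \ref{first} would cover only $q\leq2$.

For the AR-ARCH model $m=a_0(z)+\sum_ia_i(z)y_i$, $\sigma^2=b_0(z)+\sum_ib_i(z)y_i^2$, with $b_0>0$ and $b_i\geq0$, one can take
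$$A_i=\sup_z\Big(|a_i(z)|\sum_{l=1}^q|a_l(z)|+b_i(z)\Big).$$
For $q=1$, \citet[Section 2.4]{DT} observe that $A_1<1$ does not imply $\E\log c(f_1)<0$. Nevertheless, the iterations contract every bounded set exponentially fast.

\subsection{Autoregressions on noisy lags}
Let $X_t=g(X_{t-1}+\varepsilon_{t,1},\ldots,X_{t-q}+\varepsilon_{t,q})$, where the vectors $\varepsilon_t\in\R^{kq}$ are i.i.d.\ and $g:\R^{kq}\to\R^k$ is bounded, with a bounded and uniformly continuous derivative. Let $E$ be a compact cube containing the range of $g$, and set
$$A_i(a,b)=\sup_y\E\left|\frac{\partial g_a}{\partial y_{i,b}}(y+\varepsilon_0)\right|.$$
If $\rho(A_1+\cdots+A_q)<1$, integration along segments gives {\bf B3} with $p=1$. This allows $g$ to be very steep on small sets. For $k=1$ and any $q$, Theorem \ref{main} gives $\chi<0$ and uniqueness. For $k=2$ and $q=1$, the model built for Theorem \ref{sharp}(1) meets the same condition and has two stationary solutions.

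\section{Conclusion}\label{conc}
For smooth autoregressions satisfying {\bf B1-B4}, uniqueness among all stationary solutions is guaranteed exactly when $p\geq k$. For maps that are only Lipschitz, Theorem \ref{first} settles $p\geq kq$, and we do not know whether {\bf B1-B3} and {\bf A3} give uniqueness when $k\leq p<kq$. We also leave open the equality case in (\ref{region}). Discontinuous maps, such as those defining count or categorical series, are outside our assumptions.

\section{Proofs of the results}\label{proofs}
The letter $C$ denotes a constant which may change from line to line and does not depend on $n$, $t$ or $x$. For a $d\times d$ matrix $A$ with singular values $s_1\geq\cdots\geq s_d$, we set
$$M(A)=\max_{1\leq j\leq d}s_1\cdots s_j.$$
Thus $\|A\|\leq M(A)\leq\max(1,\|A\|^d)$ and $\prod_j\max(1,s_j)=\max(1,M(A))$.

\subsection{Two auxiliary lemmas}
\begin{lem}\label{uniq}
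Let $(\zeta_t)$ be stationary. If $\diam f_1^n(K)\to0$ a.s.\ for every bounded $K\subset\X$, then any two solutions that are bounded in probability coincide a.s.
\end{lem}

\begin{proof}
For two such solutions, a compact set $K$ and $\epsilon>0$, stationarity of $\zeta$ gives
$$\P(|Y_t-\bar Y_t|>\epsilon)\leq\P(Y_{t-n}\notin K)+\P(\bar Y_{t-n}\notin K)+\P(\diam f_1^n(K)>\epsilon).$$
Let $n\to\infty$, then let $K$ increase to $\X$.
\end{proof}

The next lemma combines a first moment bound with the covering estimate used in the entropy inequality of \citet{Ruelle}.

\begin{lem}\label{count}
Let $(\zeta_t)$ be stationary and ergodic and assume {\bf A3-A4}. Let $\beta<0$, $b>\chi^+$ and $a>0$. Suppose that for all $t\in\Z$, $n\geq1$ and $x\in\X$, the matrix $A=Df_{t+1}^{t+n}(x)$ satisfies
\begin{equation}\label{hyp}
\E\left[(1+M(A))\,\1_{\{e^{\beta n}<\|A\|\leq e^{bn}\}}\,\big|\,\F_t\right]\leq Ce^{-an}.
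\end{equation}
Then $\chi_K\leq\beta$ a.s.\ for every bounded $K\subset\X$.
\end{lem}

\begin{proof}
Fix $n\geq1$ and $\delta>0$, and put $g_i=f_{(i-1)n+1}^{in}$. Tile $\R^d$ by closed cubes of diameter $\delta$. A \emph{cell} is a nonempty intersection $Q$ of one of these cubes with $\X$. Choose a point $x_Q$ in each cell. Call the index $i$ \emph{regular} if
$$c(g_i)\leq e^{bn}\quad\mbox{and}\quad\omega_i(\delta):=\sup_{|x-y|\leq\delta}\|Dg_i(x)-Dg_i(y)\|\leq e^{\beta n}.$$
For regular $i$, call the pair $(i,Q)$ \emph{good} if $\|Dg_i(x_Q)\|\leq e^{\beta n}$, and \emph{bad} otherwise. The constants $C_0,C_1,C_2$ below depend neither on $n$ nor on $\delta$.

\emph{Step 1: covering.} Let $N_i(Q)$ be the number of cells meeting $g_i(Q)$, and let $A=Dg_i(x_Q)$. If $i$ is regular, convexity of $Q$ gives $|g_i(x)-g_i(x_Q)-A(x-x_Q)|\leq\delta$ for $x\in Q$. Hence the cubes meeting $g_i(Q)$ lie in a box with sides $2(s_j+2)\delta$, where the $s_j$ are the singular values of $A$. Each cube has volume $(\delta/\sqrt d)^d$. With $C_0=(6\sqrt d)^d$, we get
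$$N_i(Q)\leq C_0\max(1,M(A))\quad\mbox{for regular }i.$$
For every $i$, the set $g_i(Q)$ lies in a ball of radius $c(g_i)\delta$. The same comparison gives $N_i(Q)\leq C_0\max(1,c(g_i))^d$.

\emph{Step 2: every orbit meets few bad pairs.} Define the weights
$$w_i(Q)=\begin{cases}1&\mbox{if $(i,Q)$ is good,}\\ e^{an}&\mbox{if $(i,Q)$ is bad,}\\ \max(1,c(g_i))^{-d}&\mbox{if $i$ is not regular.}\end{cases}$$
A good pair has $M(A)\leq1$, and a bad pair has $e^{\beta n}<\|A\|\leq e^{bn}$. Step 1 and (\ref{hyp}) therefore give
$$\E\left[w_i(Q)N_i(Q)\,|\,\F_{(i-1)n}\right]\leq C_1:=C_0(1+C).$$
A \emph{chain} is a sequence of cells $(Q_0,\ldots,Q_l)$ such that $Q_0$ meets $K$ and $Q_i$ meets $g_i(Q_{i-1})$ for $1\leq i\leq l$. Its weight is $\prod_{i=1}^lw_i(Q_{i-1})$. Let $W_l$ be the total weight of these chains. The chains up to $Q_{l-1}$ and their weights are $\F_{(l-1)n}$-measurable, so summing first over $Q_l$ yields $\E W_l\leq C_1\E W_{l-1}$. Also, $W_0$ is finite and deterministic. By Markov's inequality and the Borel--Cantelli lemma, a.s.\ $W_l\leq(2C_1)^l$ for all large $l$.

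Take such an $l$ and any $x\in K$. Put $x_i=f_1^{in}(x)$, with $x_0=x$, and choose cells $Q_i\ni x_i$. They form a chain. Let $\nu$ be the number of $i\leq l$ for which $(i,Q_{i-1})$ is bad, and set
$$U_i=\left(n+\log^+c(g_i)\right)\1_{\{i\text{ is not regular}\}}.$$
The weight of this chain is at least $\exp(an\nu-d\sum_{i\leq l}U_i)$. Hence
\begin{equation}\label{few}
an\nu\leq l\log(2C_1)+d\sum_{i=1}^lU_i.
\end{equation}

\emph{Step 3: the derivative.} The number $\log\|Dg_i(x_{i-1})\|$ is at most $\beta n+\log2$ for a good pair, and at most $bn$ for a bad pair. If $i$ is not regular, it is at most $U_i\leq\beta n+(1+|\beta|)U_i$. By the chain rule and (\ref{few}),
\begin{align*}
\log\|Df_1^{ln}(x)\|&\leq l(\beta n+\log2)+(b-\beta)n\nu+(1+|\beta|)\sum_{i=1}^lU_i\\
&\leq l\beta n+C_2\Big(l+\sum_{i=1}^lU_i\Big).
\end{align*}
The last bound does not depend on $x\in K$. The sequence $(U_i)$ is stationary and integrable, so its averages converge a.s.\ to a variable $\bar U$ with mean $\E U_1$. Moreover $\log^+c(f_t)=o(t)$ a.s.\ by {\bf A3}, which takes care of the times that are not multiples of $n$. We obtain $\chi_K\leq\beta+C_2(1+\bar U)/n$ a.s., and thus
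$$\E(\chi_K-\beta)^+\leq C_2(1+\E U_1)/n.$$

\emph{Step 4: the limits.} The map $g_1$ is a composition of Lipschitz maps with uniformly continuous derivatives, so $\omega_1(\delta)\to0$ a.s.\ as $\delta\to0$. By dominated convergence,
$$\E(\chi_K-\beta)^+\leq\frac{C_2}{n}+C_2\,\E\left[\Big(1+\frac1n\sum_{t=1}^n\log^+c(f_t)\Big)\1_{\{c(f_1^n)>e^{bn}\}}\right].$$
The averages in this expectation are uniformly integrable, and $\P(c(f_1^n)>e^{bn})\to0$ because $b>\chi$. Letting $n\to\infty$ ends the proof.
\end{proof}

\subsection{Proof of Theorem \ref{first}}
Choose $b>\chi^+$ such that $\alpha:=-(d-p)^+b-p\lambda>0$.
\begin{enumerate}
\item For $i\geq0$, let $K_i\subset K$ be a $2^{-i}$-net of $K$ with at most $C2^{id}$ points. For $i\geq1$, link each point of $K_i$ to a nearest point of $K_{i-1}$. Link each point of $K_0$ to a fixed $x_*\in K$. Let $\Delta_{i,n}$ be the maximum of $|f_1^n(x)-f_1^n(y)|$ over the links $(x,y)$ starting in $K_i$. For $i\leq I_n:=\lceil bn/\log2\rceil$, Assumption {\bf A2} gives
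$$\E\Delta_{i,n}^p\leq C2^{i(d-p)}e^{p\lambda n}\leq Ce^{-\alpha n}.$$
By the Borel--Cantelli lemma, a.s.\ $\max_{i\leq I_n}\Delta_{i,n}\leq e^{-\alpha n/(2p)}$ for large $n$. For these $n$,
$$\sup_{x\in K}|f_1^n(x)-f_1^n(x_*)|\leq(I_n+1)e^{-\alpha n/(2p)}+c(f_1^n)e^{-bn}.$$
The right-hand side tends to $0$ a.s., and Lemma \ref{uniq} gives uniqueness.

\item Let $A=Df_{t+1}^{t+n}(x)$. Fatou's lemma, applied to difference quotients in each coordinate direction, gives $\E[\|A\|^p|\F_t]\leq Ce^{p\lambda n}$ for interior points $x$. A second application extends this to the boundary. Take $\beta\in(\lambda,0)$. On the event $\{e^{\beta n}<\|A\|\leq e^{bn}\}$,
$$1+M(A)\leq2+\|A\|^d\1_{\{\|A\|>1\}}\leq\left(2e^{-p\beta n}+e^{(d-p)^+bn}\right)\|A\|^p.$$
So (\ref{hyp}) holds with $a=\min(p(\beta-\lambda),\alpha)$. Apply Lemma \ref{count} and let $\beta\downarrow\lambda$. $\square$
\end{enumerate}

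\subsection{A moment inequality for volumes}
Write $|v|_p^p=\sum_i|v_i|^p$. For a $d\times j$ matrix $U$, put $\vol(U)=\det(U^\top U)^{1/2}$.

\begin{lem}\label{volume}
Let $1\leq j\leq d$, let $r\geq1$ be an integer, and suppose that $r=1$ or $p\geq2$. There is a measurable function $V$ on $d\times j$ matrices, with $C^{-1}\vol(U)^p\leq V(U)\leq C\vol(U)^p$, which has the following property. If $J$ is a random $d\times d$ matrix with at most $r$ non-deterministic rows, and $\E|Jv|_p^p\leq\kappa^p|v|_p^p$ for all $v\in\R^d$, then
$$\E\,V(JU)^{1/r}\leq\kappa^{pj/r}\,V(U)^{1/r}\quad\mbox{for all }U.$$
\end{lem}

The last inequality has no extra constant, so it can be iterated. For $r\geq2$, the proof uses the position of \citet{Lewis} for subspaces of $\mathbb{L}^p$, and a majorization step similar to one in \citet{Nikolov}.

\begin{proof}
For a finite measure $\mu$ on $\R^j$ with a $p$th moment, let $N_\mu(v)=\int|u^\top v|^pd\mu(u)$. Let $\mu_U$ be the sum of the Dirac masses at the rows of $U$, so that $N_{\mu_U}(v)=|Uv|_p^p$. We will construct a functional $\V$ with three properties.
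\begin{enumerate}
\item[(a)] $C^{-1}\vol(U)^p\leq\V(\mu_U)\leq C\vol(U)^p$.
\item[(b)] If $N_\mu\leq\gamma N_\nu$, then $\V(\mu)\leq\gamma^j\V(\nu)$.
\item[(c)] If $\mu=\mu_0+\delta_{R_1}+\cdots+\delta_{R_s}$, with $\mu_0$ deterministic, $s\leq r$ and $\E|R_i|^p<\infty$, then the mean measure $\bar\mu=\E\mu$ satisfies $\E\,\V(\mu)^{1/r}\leq\V(\bar\mu)^{1/r}$.
\end{enumerate}
The lemma then follows with $V(U)=\V(\mu_U)$. Indeed, (c) applies to $\mu=\mu_{JU}$, and (b) applies because $N_{\bar\mu}(v)=\E|JUv|_p^p\leq\kappa^pN_{\mu_U}(v)$.

\emph{The case $r=1$.} Set
$$\V(\mu)=\int|\det(u_1,\ldots,u_j)|^p\,d\mu(u_1)\cdots d\mu(u_j).$$
Then $\V(\mu_U)/j!$ is the sum of the $p$th powers of the absolute $j\times j$ minors of $U$, and (a) follows from the Cauchy--Binet formula. The determinant is a linear form in each $u_i$, so (b) is obtained by replacing $\mu$ with $\nu$ in one variable at a time. For (c), expand $\V(\mu_0+\delta_{R_1})$. The terms containing $\delta_{R_1}$ twice vanish. The expectations of the other terms appear in the expansion of $\V(\bar\mu)$, all of whose terms are nonnegative.

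\emph{The case $r\geq2$, $p\geq2$.} Set
$$\V(\mu)=\inf_{\det T=1}\Big(\frac1j\int|Tu|^pd\mu(u)\Big)^j.$$
We use the standard consequence of the arithmetic-geometric mean inequality that, for a positive semidefinite matrix $H$,
\begin{equation}\label{amgm}
\inf\left\{j^{-1}\tr(SH):S\mbox{ positive definite},\ \det S=1\right\}=(\det H)^{1/j}.
\end{equation}
Up to constants depending on $d$ and $p$, $\int|Tu|^pd\mu_U$ equals $\tr(T^\top T\,U^\top U)^{p/2}$. So (\ref{amgm}) gives (a). If $\xi$ is a standard Gaussian vector in $\R^j$, then $\int|Tu|^pd\mu=\E N_\mu(T^\top\xi)/\E|\xi_1|^p$. This gives (b).

We now prove (c). If $\bar\mu$ is carried by a linear hyperplane, so is $\mu$ a.s., and $\V(\mu)=0$. Otherwise $\int|Tu|^pd\bar\mu$ is at least a positive multiple of $\|T\|^p$, and the infimum defining $\V(\bar\mu)$ is attained. A linear change of variables with positive determinant multiplies $\V$ by a constant. We may therefore assume that the infimum is attained at $T=I$ and that $\int|u|^pd\bar\mu=j$. Then $\V(\bar\mu)=1$. Differentiate at $h=0$ along $T=e^{hS}$, with $S$ symmetric and of trace zero. This shows that $\int|u|^{p-2}uu^\top d\bar\mu$ is a multiple of $I$. Its trace is $j$, so it equals $I$. Now write
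$$\int|u|^{p-2}uu^\top d\mu(u)=G+H,$$
where $G$ is the deterministic contribution of $\mu_0$. Both matrices are positive semidefinite, $H$ has rank at most $r$, and $G+\E H=I$.

Let $T$ be positive definite. Since $p\geq2$, Jensen's inequality in an eigenbasis of $T$ gives $|Tu|^p\leq|u|^{p-2}u^\top T^pu$. Hence $\int|Tu|^pd\mu\leq\tr(T^p(G+H))$, and (\ref{amgm}) yields $\V(\mu)\leq\det(G+H)$. It remains to show that
\begin{equation}\label{det}
\E\det(G+H)^{1/r}\leq\det(G+\E H)^{1/r}.
\end{equation}
By replacing $G$ with $G+\epsilon I$ and applying a congruence, we reduce (\ref{det}) to the case $G=I$. Let $h_1\geq\cdots\geq h_j$ be the eigenvalues of $H$. They vanish beyond rank $r$, so H\"older's inequality gives
$$\E\det(I+H)^{1/r}\leq\prod_{i=1}^j(1+\E h_i)^{1/r}.$$
The sum of the $i$ largest eigenvalues is a convex function of a symmetric matrix, and it is linear for $i=j$. Therefore $(\E h_1,\ldots,\E h_j)$ majorizes the vector of eigenvalues of $\E H$. As $\log(1+x)$ is concave, Karamata's inequality gives $\prod_i(1+\E h_i)\leq\det(I+\E H)$. This proves (\ref{det}) and (c).
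\end{proof}

\subsection{Proof of Theorem \ref{main}}
Fix $\kappa$ with $\rho(B)<\kappa^p<1$. The row vector $w=\sum_{n\geq0}\kappa^{-pn}(1,\ldots,1)B^n$ has positive entries and satisfies $wB\preceq\kappa^pw$. By {\bf B3},
$$\E\left[|f_t(x)-f_t(y)|^p_{vec}\,|\,\F_{t-1}\right]\preceq B|x-y|^p_{vec}.$$
Multiply the $i$th coordinate of the state by $w_i^{1/p}$. This changes neither {\bf A3-A4} nor the exponents. In the new coordinates,
$$\E\left[|f_t(x)-f_t(y)|_p^p\,|\,\F_{t-1}\right]\leq\kappa^p|x-y|_p^p.$$
In particular {\bf A1-A2} hold and $X$ exists. By Fatou's lemma, as in the proof of Theorem \ref{first}, we have a.s.
$$\E\left[|Df_t(x)v|_p^p\,|\,\F_{t-1}\right]\leq\kappa^p|v|_p^p\quad\mbox{for all }x\in\X,\ v\in\R^d.$$
The last $k(q-1)$ rows of $Df_t(x)$ are constant. By {\bf B5} and continuity in $x$, rows $r+1,\ldots,k$ are deterministic under the conditional law given $\F_{t-1}$, for all $x$ at once. Finally, $p\geq r$ implies that $r=1$ or $p\geq2$. So Lemma \ref{volume} applies conditionally on $\F_{t-1}$ to $J=Df_t(x)$, with $x$ and $U$ allowed to be $\F_{t-1}$-measurable.

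Let $A=Df_{t+1}^{t+n}(x)$, and let $U$ consist of $j$ distinct columns of the identity matrix. The chain rule and $n$ successive applications of Lemma \ref{volume} give $\E[V(AU)^{1/r}|\F_t]\leq\kappa^{pjn/r}V(U)^{1/r}$. Since $p/r\geq1$, Jensen's inequality yields
$$\E[\vol(AU)\,|\,\F_t]\leq\E\left[\vol(AU)^{p/r}\,|\,\F_t\right]^{r/p}\leq C\kappa^{jn}.$$
The sum of $\vol(AU)^2$ over the $\binom dj$ choices of $U$ is the sum of the principal $j\times j$ minors of $A^\top A$. It is thus at least $(s_1\cdots s_j)^2$. Summing over $U$ and $j$, we obtain
$$\E[M(A)\,|\,\F_t]\leq C\kappa^n.$$
Take $\beta\in(\log\kappa,0)$. On $\{\|A\|>e^{\beta n}\}$ we have $1+M(A)\leq2e^{-\beta n}M(A)$. So (\ref{hyp}) holds with $a=\beta-\log\kappa$ and any $b>\chi^+$, and Lemma \ref{count} gives $\chi_K\leq\beta$. Letting $\beta\downarrow\log\kappa$ and $\kappa^p\downarrow\rho(B)$ proves the first point.

For convex $K$, we have $\diam f_1^n(K)\leq\diam(K)\sup_{x\in K}\|Df_1^n(x)\|$. The second point then follows from Lemma \ref{uniq}. The third point is the first with $K=E^q$. $\square$

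\subsection{Proof of Theorem \ref{sharp}}
The three models share one construction, which places the noncausal solution of an explosive AR(1) inside a map that is constant on most of the space. Let $\phi:\R^d\to\R^d$ be $C^\infty$, equal to the identity on $[-2,2]^d$ and constant outside $(-3,3)^d$. Let $\eta_i$, $i\in\Z$, be i.i.d.\ and uniform on $[-1,1]^d$. For $\Lambda>3$, set
$$g_i(x)=\phi\left(\Lambda(x+\eta_i)\right).$$
We have $g_i(x)=g_i(y)$ unless $\Lambda(x+\eta_i)$ or $\Lambda(y+\eta_i)$ lies in $(-3,3)^d$. Each of these events has probability at most $(3/\Lambda)^d$. Hence
\begin{equation}\label{cycle}
\E|g_i(x)-g_i(y)|^p\leq C_\phi\Lambda^{p-d}|x-y|^p,\qquad C_\phi=2\cdot3^dc(\phi)^p.
\end{equation}
Next, put
\begin{equation}\label{hidden}
y_i=-\sum_{l\geq1}\Lambda^{1-l}\eta_{i+l}.
\end{equation}
Then $|y_i|_\infty\leq3/2$ and $\Lambda(y_{i-1}+\eta_i)=y_i$. So $g_i(y_{i-1})=y_i$ and $Dg_i(y_{i-1})=\Lambda I$. The variable $y_i$ is independent of $(\eta_l)_{l\leq i}$ and has no atom. It therefore differs a.s.\ from every function of $(\eta_l)_{l\leq i}$.

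\begin{enumerate}
\item Take $d=k$ and $\phi(u)=\psi(u)u$, where $\psi$ is $C^\infty$ with values in $[0,1]$, equal to $1$ on $[-2,2]^k$ and to $0$ outside $(-3,3)^k$. Let $E=[-3,3]^k$, $\zeta_t=\eta_t$ and $f_t=g_t$, with the natural filtration. By (\ref{cycle}), {\bf B3} holds for large $\Lambda$ with all entries of $A_1$ equal to $C\Lambda^{p-k}$, where $C$ does not depend on $\Lambda$. These entries tend to $0$ as $\Lambda\to\infty$. Assumptions {\bf B1}, {\bf B2} and {\bf B4} are clear. The second solution is (\ref{hidden}), and $Df_1^n(y_0)=\Lambda^nI$ gives $\chi\geq\log\Lambda>0$.
\end{enumerate}

For the other two points we use a clock as covariate: $Z_t=Z_0+t$ modulo $T$, with $Z_0$ uniform and independent of an i.i.d.\ noise $(\varepsilon_t)$. The process $\zeta_t=(Z_{t-1},\varepsilon_t)$ is stationary and ergodic, and we use its natural filtration. The clock cuts time into cycles of length $T$. We will choose maps with a deterministic Lipschitz bound whose composition over each cycle is a map $g_i$. Any $n$ consecutive times contain at least $n/T-2$ full cycles and fewer than $2T$ other times. By (\ref{cycle}), {\bf A2} then holds with
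\begin{equation}\label{rate}
p\lambda=T^{-1}\log\left(C_\phi\Lambda^{p-d}\right),
\end{equation}
provided this number is negative. Define a solution by (\ref{hidden}) at the ends of the cycles, and by the recursion in between. It is a bounded, shift-equivariant function of $\zeta$, hence stationary and ergodic. It is not adapted, so it differs from $X$. In both models below, {\bf A1}, {\bf A3} and {\bf A4} are immediate.

\begin{enumerate}
\setcounter{enumi}{1}
\item Choose $L$ with $p|\bar\lambda|/(d-p)<\log L<\bar\chi$, and let $\varepsilon_t$ be uniform on $[-1,1]^d$. A cycle consists of the map $x\mapsto L(x+\varepsilon_t)$, then $T-2$ maps $x\mapsto Lx$, then $x\mapsto\phi(Lx)$. Thus $\Lambda=L^T$. For large $T$, (\ref{rate}) gives $\lambda\leq\bar\lambda$, and $\chi\leq\log L+T^{-1}\log c(\phi)\leq\bar\chi$.

\item Take $d=q$, $T=2q$ and $\varepsilon_t$ uniform on $[-1,1]$. Let $s:\R^q\to\R$ be $C^\infty$, with $s(u)=u_q$ on $[-2,2]^q$ and $s=3$ outside $(-3,3)^q$. Set
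$$X_t=\begin{cases}\Lambda(X_{t-q}+\varepsilon_t)&\mbox{in the first half of a cycle,}\\ s(X_{t-1},\ldots,X_{t-q})&\mbox{in the second half.}\end{cases}$$
The first half sends the state $x$ to $\Lambda(x+\eta)$, with $\eta$ uniform on $[-1,1]^q$. The second half applies the $q$th iterate $\phi$ of $u\mapsto(s(u),u_1,\ldots,u_{q-1})$. On $[-2,2]^q$ this last map permutes the coordinates cyclically, so $\phi$ is the identity there. A point outside $(-3,3)^q$ stays outside and receives a new coordinate $3$ at each step, so $\phi=(3,\ldots,3)$ there. As $p<q$, (\ref{rate}) is negative for large $\Lambda$. $\square$
\end{enumerate}

\subsection{Proof of Proposition \ref{param}}
\begin{enumerate}
\item Write $f_{t,\theta}$ for the stacked maps and $f_{s,\theta}^t$ for their compositions. By Theorems \ref{elton} and \ref{main}, $\E\log c(f_{1,\theta_0}^m)<0$ for some $m$. When a closed ball $O$ centered at $\theta_0$ shrinks to its center, $\sup_{\theta\in O}c(f_{1,\theta}^m)$ decreases to $c(f_{1,\theta_0}^m)$, by compactness of $E^q$. By monotone convergence and {\bf C1}, we can fix $O$ such that $\E\log\sup_{\theta\in O}c(f_{1,\theta}^m)<0$. Theorem \ref{elton} gives existence and uniqueness for each $\theta\in O$.

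Fix $t$ and set $\ell_j=\sup_{\theta\in O}c(f_{t-j+1,\theta}^t)$, with $\ell_0=1$, and $h_j=\sup_{x,\theta}\|D_\theta f_{t-j,\theta}(x)\|$. By Kingman's subadditive theorem, $\ell_j\to0$ exponentially fast a.s. By {\bf C1}, $\log^+h_j=o(j)$ a.s. Hence $\sum_j\ell_j(1+h_j)<\infty$ a.s.

For a fixed $x$, let $x_t^{(n)}(\theta)=f_{-n,\theta}^t(x)$, where an empty composition is the identity. Successive terms of this sequence differ by at most $\ell_{t+n+1}\diam(E^q)$. So a.s., for every $t$, it converges uniformly on $O$. Its derivative is
$$D_\theta x_t^{(n)}=\sum_{j=0}^{t+n}D_xf_{t-j+1,\theta}^t\big(x^{(n)}_{t-j}\big)\,D_\theta f_{t-j,\theta}\big(x^{(n)}_{t-j-1}\big).$$
The $j$th term converges uniformly on $O$ and is bounded by $\ell_jh_j$. The derivatives thus converge uniformly, and the limit is $C^1$.

\item With the notation of the proof of Theorem \ref{sharp}(1), let $F_\theta(x,\eta)=\phi(\Lambda(x+\theta+\eta))$. The bound (\ref{cycle}) is unchanged and {\bf C1} holds. Suppose that $X_0(\cdot)$ has a continuous version on a closed cube $O$ centered at $0$. Such a version is determined by its values at rational points. We therefore get a stationary adapted sequence of continuous functions $X_t(\cdot)$ on $O$, which a.s.\ satisfy the recursion for all $\theta\in O$ at once.

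The event $\{|X_0(0)+\eta_1|_\infty>3/\Lambda\}$ has positive probability, and on it $X_1(\cdot)$ vanishes near $0$. So there is $h\in(0,1/4]$, with $[-2h,2h]^k\subset O$, such that $X_1=0$ on $[-2h,2h]^k$ with positive probability. The variable $y_1$ is independent of $\F_1$ and has $0$ in its support. Hence the event
$$\Omega_0=\left\{X_1=0\mbox{ on }[-2h,2h]^k\right\}\cap\{|y_1|_\infty\leq h\}$$
has positive probability. On $\Omega_0$, put $\theta^*=(1-1/\Lambda)y_1$. Let $a_1=0$ and $a_n=\Lambda(a_{n-1}+1)$. We claim that
$$X_n(\theta^*+u)=y_n-y_1+a_nu\quad\mbox{whenever }|u|_\infty\leq h\mbox{ and }a_n|u|_\infty\leq1/4.$$
This holds for $n=1$. If it holds for $n-1$, the argument of $\phi$ at time $n$ is
$$\Lambda\left(y_{n-1}-y_1+a_{n-1}u+\theta^*+u+\eta_n\right)=y_n-y_1+a_nu.$$
This point lies in $[-2,2]^k$, where $\phi$ is the identity, and the claim follows.

Thus on $\Omega_0$, for all large $n$, the function $X_n(\cdot)$ varies by $1/4$ between two points at distance $1/(4a_n)$. But $X_n(\cdot)$ has the law of the uniformly continuous function $X_0(\cdot)$, and $a_n\to\infty$. The probability of such a variation therefore tends to $0$, which contradicts $\P(\Omega_0)>0$. $\square$
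\end{enumerate}

\end{document}
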